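# Linear convergence of the nonmonotone inexact MFR method at nonsingular solutions of symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zou and Zhang [11] introduced a nonmonotone inexact modified Fletcher-Reeves (MFR) method for symmetric nonlinear equations $F(x)=0$. For $f=\frac12\|F\|^2$, they proved that $\liminf_k\|\nabla f(x_k)\|=0$ when a level set is bounded and the Jacobian is Lipschitz continuous. We show that if, in addition, the Jacobian is nonsingular at one stationary accumulation point, then the whole sequence converges R-linearly to a solution and $\|F(x_k)\|$ converges Q-linearly to zero. The method is unchanged. No restart is used, all admissible parameters are allowed, and the initial point need not be near the solution. The same proof gives R-linear convergence of the MFR method of Zhang, Zhou and Li, with their Armijo-type line search, when it accumulates at a minimizer with a positive definite and locally Lipschitz Hessian.

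**Keywords.** MFR method; symmetric nonlinear equations; linear convergence; nonmonotone line search.

**AMS subject classification.** 90C30, 65K05, 65H10.

## 1 Introduction

This paper concerns the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is of class $C^1$ and has a symmetric Jacobian $J(x)$. We use the merit function

$$f(x)=\tfrac12\|F(x)\|^2,\qquad \nabla f(x)=J(x)F(x). \tag{1.2}$$

Because of the symmetry, $\nabla f$ can be approximated with one extra value of $F$. Li and Fukushima [4] used this to construct a BFGS method with global and superlinear convergence, which needs to store a matrix. Li and Wang [5] obtained a matrix-free method from the MFR method of Zhang, Zhou and Li [9]. Zou and Zhang [11] then gave a nonmonotone version with cheaper iterations. Their main theorem states that $\liminf_k\|\nabla f(x_k)\|=0$, and it gives no rate.

Linear convergence is known for several methods of Polak-Ribière-Polyak (PRP) type; see Zhou and Shen [10] for (1.1), and Li and Zhou [6] for minimization. In those methods a short step makes the conjugate parameter small, which controls the ratio between the lengths of the direction and the gradient. Fletcher-Reeves (FR) methods have no such mechanism. Powell [7] showed that an FR direction which is nearly orthogonal to the gradient can remain so. Das Gupta, Freund, Sun and Taylor [1] obtained a nonasymptotic bound for the FR method with exact line search on strongly convex functions, but their estimate of this ratio is not uniform in the iteration number.

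In this paper we prove that the ratio is bounded for the method of [11] whenever the iterates accumulate at a nonsingular solution near which $J$ is Lipschitz continuous. Linear convergence follows. To our knowledge, this has not been proved before for the unrestarted method of [11] or of [9].

We now recall the method. Write $F_k=F(x_k)$, $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$. The gradient is replaced by

$$g_k=\frac{F(x_k+\alpha_{k-1}F_k)-F_k}{\alpha_{k-1}}, \tag{1.3}$$

and the direction is

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1), \tag{1.4}$$

where

$$\theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad y_{k-1}=g_k-g_{k-1}. \tag{1.5}$$

The stepsize $\alpha_k$ is the largest $\alpha\in\{1,r,r^2,\dots\}$ that passes the test of [4],

$$f(x_k+\alpha d_k)\le f_k-\sigma_1\|\alpha d_k\|^2-\sigma_2\|\alpha F_k\|^2+\eta_kf_k. \tag{1.6}$$

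**Algorithm 1** ([11]).

Step 0. Take $x_0\in\mathbb R^n$, $\sigma_1,\sigma_2,\alpha_{-1}>0$, $r\in(0,1)$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Put $k=0$.

Step 1. Form $d_k$ from (1.3)-(1.5).

Step 2. Find $\alpha_k$ from (1.6).

Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

As in [11], we study infinite runs, so that $g_k\ne0$ and hence $F_k\neq 0$ for all $k$. Put $G_k=\|g_k\|^2$ and $u_k=d_k/G_k$. Then (1.4)-(1.5) become

$$u_{k+1}=u_k-\theta_{k+1}\frac{g_{k+1}}{G_{k+1}},\qquad \theta_{k+1}=y_k^Tu_k. \tag{1.7}$$

By induction $g_k^Tu_k=-1$, and so $g_{k+1}^Tu_k=\theta_{k+1}-1$. This gives the relation underlying [9, 11],

$$\|u_{k+1}\|^2=\|u_k\|^2+\frac{\theta_{k+1}(2-\theta_{k+1})}{G_{k+1}}\le\|u_k\|^2+\frac1{G_{k+1}}. \tag{1.8}$$

Section 2 contains the convergence analysis. Section 3 applies the result to a test problem of [11], and shows that the linear order cannot be improved and that nonsingularity cannot be omitted.

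## 2 Global and linear convergence

We begin with the assumption of [11].

**Assumption 1.**

(i) The set $\Omega=\{x\mid f(x)\le\exp(\eta)f(x_0)\}$ is bounded.

(ii) $J$ is Lipschitz continuous in a neighborhood of $\Omega$.

The iterates lie in $\Omega$. Theorem 2.1 of [11] states that, under Assumption 1, Algorithm 1 satisfies

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{2.1}$$

We use (2.1) only in Theorem 2.2. All the lemmas are proved under the following local assumption.

**Assumption 2.** The sequence $\{x_k\}$ has an accumulation point $x^*$ such that $F(x^*)=0$, $J(x^*)$ is nonsingular, and $J$ is Lipschitz continuous near $x^*$.

Let $H=J(x^*)^2$, which is positive definite. Let $e_k=x_k-x^*$ and $\rho_k=\|F_k\|$. Our aim is to bound $D_k=\|d_k\|^2/\|g_k\|^2\ge1$. We use the quantities

$$D_k=G_k\|u_k\|^2,\qquad E_k=G_k\,u_k^THu_k,\qquad W_k=\rho_k^2\|u_k\|^2,$$

$$B_k=g_k^THu_k,\qquad V_k=e_k^Tu_k,\qquad a_k=\frac{D_k}{E_k},\qquad h_k=\frac{\rho_k^2}{G_k},$$

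$$S_k=\frac{\|Hu_k\|^2}{u_k^THu_k},\qquad R_k=\frac{g_k^THg_k}{G_k},\qquad \xi_k=S_k-R_k,$$

and the scaled stepsizes $\gamma_k=\alpha_kE_k$ and $\kappa_k=\gamma_k/\sqrt{E_k}$. To describe the line search, we put

$$Z_k=E_k+2\sigma_1D_k,\qquad Y_k=E_k+2\sigma_1\sqrt{E_kW_k},\qquad T_i=2r^{-i}\quad(i\in\mathbb Z).$$

Since $W_k=E_ka_kh_k$, we have

$$Z_k-Y_k=\frac{2\sigma_1E_k\sqrt{a_k}}{\sqrt{a_k}+\sqrt{h_k}}\,(a_k-h_k). \tag{2.2}$$

The plan is as follows. The stepsize changes essentially when $Z_k$ crosses a threshold $T_i$. When $D_k$ is large, a constant stepsize slowly reduces $E_k$, and departures from a suitable reference stepsize reduce $W_k$. Together these two effects prevent $E_k$ from doubling.

We write $\Delta z_k=z_{k+1}-z_k$. The letters $c,C$ denote positive constants that may change from line to line, and $z\asymp z'$ means $cz'\le z\le Cz'$. Constants may depend on $F$, the parameters and the run. Unless stated otherwise, they do not depend on the indices or on the numbers $w,\delta,\varepsilon$ used below.

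**Lemma 2.1.** *Let Assumption 2 hold. Then $x_k\to x^*$, and for large $k$,*

$$\|g_k\|\asymp\|e_k\|\asymp\rho_k,\qquad D_k\asymp E_k\asymp W_k,\qquad \|s_k\|\asymp\kappa_k\rho_k,\qquad \kappa_k=O(1), \tag{2.3}$$

$$E_{k+1}=O(E_k),\qquad E_k=O(k). \tag{2.4}$$

*In particular, $a_k\asymp h_k\asymp1$ and $|B_k|+|V_k|=O(\sqrt{E_k})$.*

*Proof.* By (1.6), $f_{k+1}+\sigma_1\|s_k\|^2\le(1+\eta_k)f_k$. Hence $\|s_k\|=O(\rho_k)$, and $f_k\le\exp(\eta)f_i$ for $i\le k$. Since $x^*$ is an accumulation point, $f_k\to0$ and $s_k\to0$. For small $t>0$, $f$ has a positive minimum on the annulus $t\le\|x-x^*\|\le2t$. The iterates eventually avoid this annulus and cannot jump across it. Thus $x_k\to x^*$.

For $x,z$ within a small distance $t$ of $x^*$, the Lipschitz continuity of $J$ gives

$$\nabla f(x)-\nabla f(z)=H(x-z)+O(t\|x-z\|). \tag{2.5}$$

Also $g_k=\int_0^1J(x_k+t\alpha_{k-1}F_k)F_k\,dt$, so

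$$g_k=\nabla f(x_k)+O(\alpha_{k-1}\rho_k^2). \tag{2.6}$$

It follows that $\rho_k^2=e_k^THe_k+O(\|e_k\|^3)$ and $g_k=He_k+O(\rho_k^2)$. Together with $\|s_k\|=\alpha_k\sqrt{D_k}\|g_k\|$, this proves (2.3).

By (1.8), $D_{k+1}\le(G_{k+1}/G_k)D_k+1$ and $D_k\le\sum_{i\le k}G_k/G_i$. The ratios $G_k/G_i$ with $i\le k$ are uniformly bounded, because $G_k\asymp f_k$. This proves (2.4). □

**Lemma 2.2.** *Let Assumption 2 hold. For large $k$ we have $\gamma_k\ge c$ and*

$$y_k=Hs_k+O(\rho_k\|s_k\|),\qquad \Delta f_k=-\alpha_kG_k\Big(1-\frac{\gamma_k}2+O(\rho_k\gamma_k)\Big). \tag{2.7}$$

*Moreover, there is a set $\mathcal E$ of indices with the following properties.*

*(i) $\sum_{k\in\mathcal E}\kappa_k^2<\infty$, and $\gamma_k=O(1)$ for $k\notin\mathcal E$.*

*(ii) Let $\delta>0$. If $k\notin\mathcal E$ and both $k$ and $E_k$ are large enough, then for every integer $i$,*

$$Z_k>(1+\delta)T_i\ \Longrightarrow\ \alpha_k<r^i,\qquad Z_k<(1-\delta)T_i\ \Longrightarrow\ \alpha_k\ge r^i. \tag{2.8}$$

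*Proof.* By Lemma 2.1, $\alpha_{k-1}\sqrt{E_k}=O(\kappa_{k-1})=O(1)$. So (2.6) gives $\nabla f(x_k)^Tu_k=-1+O(\rho_k)$. For $0<\alpha\le\alpha_k/r$ we have $\|\alpha d_k\|=O(\rho_k)$, and (2.5) yields

$$f(x_k+\alpha d_k)-f_k=\alpha G_k\Big(-1+O(\rho_k)+\frac{\alpha E_k}{2}\big(1+O(\rho_k)\big)\Big). \tag{2.9}$$

For these $\alpha$, the test (1.6) therefore reads

$$\alpha(Z_k+2\sigma_2h_k)\big(1+O(\rho_k)\big)\le2+O(\rho_k)+\frac{\eta_kh_k}{\alpha}. \tag{2.10}$$

If $\alpha_k=1$, then $\gamma_k=E_k\ge c$. Otherwise $\alpha_k/r$ fails the test, so that

$$\alpha_k(Z_k+2\sigma_2h_k)\ge2r-O(\rho_k), \tag{2.11}$$

and again $\gamma_k\ge c$. The second formula in (2.7) now follows from (2.9). We also have $\alpha_k=O(\kappa_k)$ and $\alpha_{k-1}=O(E_k^{-1/2})=O(\kappa_k)$. Hence $(\alpha_{k-1}+\alpha_k)\rho_k=O(\|s_k\|)$, and the first formula follows from (2.5) and (2.6).

Taking $\alpha=\alpha_k$ in (2.10) gives $\gamma_k^2=O(1+\eta_kE_k)$. Put

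$$\bar\eta_k=\sum_{j\ge k}\eta_j,\qquad \mathcal E=\{k\mid \eta_kE_k>\sqrt{\bar\eta_k}\}.$$

For $k\in\mathcal E$ we have $\kappa_k^2=O(1/E_k+\eta_k)=O(\eta_k/\sqrt{\bar\eta_k})$. This is summable, since $\eta_k/\sqrt{\bar\eta_k}\le2(\sqrt{\bar\eta_k}-\sqrt{\bar\eta_{k+1}})$. For $k\notin\mathcal E$ we have $\gamma_k=O(1)$ and $\eta_kh_k/\alpha_k=O(\sqrt{\bar\eta_k})\to0$. This proves (i).

If $k\notin\mathcal E$ and $E_k$ is large, then $\alpha_k<1$. As $k$ and $E_k$ tend to infinity, (2.10) and (2.11) give

$$2r-o(1)\le\alpha_kZ_k\le2+o(1).$$

Since $\alpha_k$ is a power of $r$, (2.8) follows. □

We call the indices in $\mathcal E$ *exceptional* and the others *regular*. By (i), $\kappa_k\to0$ when both $k$ and $E_k$ tend to infinity.

The next lemma gives the basic one-step relations. For linear $F$ and exact line search, (2.12) reduces to classical relations for the conjugate gradient method of Hestenes and Stiefel [2].

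**Lemma 2.3.** *Let Assumption 2 hold, and let $k$ and $E_k$ be large. Then, with the index $k$ omitted,*

$$\Delta W=-(2-\gamma)\Delta V+O(\rho\gamma^2),\qquad \Delta E=-\gamma\,\Delta B+O(\rho\gamma\sqrt E), \tag{2.12}$$

$$\Delta V=\gamma\big(a-h+O(\kappa+\rho)\big),\qquad \Delta B=\gamma\big(\xi+O(\kappa+\rho)\big),\qquad \Delta\xi=O(\kappa), \tag{2.13}$$

$$\Delta a=2\alpha Ba+O(\kappa^2+\rho\kappa),\qquad \Delta h=-2\alpha Bh+O(\kappa^2+\rho\kappa). \tag{2.14}$$

*Proof.* A prime denotes the index $k+1$, and $\theta=\theta_{k+1}$. By (2.7), $y=\alpha GHu+O(\rho\kappa\|g\|)$. Hence $\theta=\gamma(1+O(\rho))$, $\|y\|=O(\kappa\|g\|)$ and $\|\Delta u\|=O(\kappa\|u\|)$. It follows that $\Delta S$, $\Delta R$ and $\Delta\xi$ are $O(\kappa)$. Using (1.8), (2.7) and $\gamma\ge c$, we also get

$$\frac{G'}G=1+2\alpha B+O(\kappa^2+\rho\kappa),\qquad \frac{\|u'\|^2}{\|u\|^2}=1+O(\kappa^2),\qquad \frac{f'}f=1+O(\kappa^2). \tag{2.15}$$

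Since $\alpha B=O(\kappa)$, the formula for $\Delta h$ follows.

We have $e'^Tg'=\rho'^2(1+O(\rho))$ and $\alpha D=\gamma a$. Therefore (1.7), (1.8) and (2.7) give

$$\begin{aligned}
\Delta V&=s^Tu-\theta\,e'^Tg'/G'=\gamma(a-h')+O(\rho\gamma),\\
\Delta B&=y^THu-\theta R'=\gamma(S-R')+O(\rho\gamma),\\
\Delta W&=h'\theta(2-\theta)+2\|u\|^2\Delta f=\gamma(2-\gamma)(h'-a)+O(\rho\gamma^2).
\end{aligned}$$

These prove (2.13) and the first part of (2.12).

Let $m=u^THu$. By (1.7), $E'=G'm-2\theta g'^THu+\theta^2R'$. We substitute $G'=G+2g'^Ty-\|y\|^2$ and use

$$m\,g'^Ty=\gamma g'^THu+O(\rho\gamma\sqrt E),\qquad m\|y\|^2=\gamma^2S+O(\rho\gamma^2).$$

Since $g'^THu$ and $\gamma$ are $O(\sqrt E)$, we obtain

$$\Delta E=-\gamma^2(S-R')+O(\rho\gamma\sqrt E).$$

This proves the second part of (2.12). It also shows that $E'/E=1+O(\kappa^2+\rho\kappa)$, which with (2.15) gives the formula for $\Delta a$. □

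For a finite set $K$ of indices, define

$$\mu(K)=\sum_{j\in K}\gamma_j,\qquad \nu(K)=\sum_{j\in K\cap\mathcal E}\gamma_j^2.$$

We write $[k,k')$ for $\{k,\dots,k'-1\}$. By Lemma 2.2,

$$c|K|\le\mu(K)\le C\big(|K|+\nu(K)\big),\qquad \mu(K\cap\mathcal E)\le C\nu(K),\qquad \sum_{j\in K}\gamma_j^2\le C\mu(K)+\nu(K). \tag{2.16}$$

We first prove a preliminary rate, which makes the nonlinear error terms negligible.

**Lemma 2.4.** *Let Assumption 2 hold. Then $E_k=o(k)$ and $\rho_k=O(k^{-3})$.*

*Proof.* Fix $\delta\in(0,1)$. Suppose that $k$ and $w=E_k$ are large, and let $o(1)$ refer to $k,w\to\infty$. Let $K=[k,k')$ be the shortest interval with $\mu(K)\ge\sqrt w/\delta$.

As long as $E_j\in[w/2,2w]$, we have $\gamma_j=o(\sqrt w)$. By Lemma 2.3, one step then changes $\log E_j$ and $\log W_j$ by $O(\kappa_j^2+\rho_j\kappa_j)=o(\gamma_j/\sqrt w)$. By induction,

$$E_j=(1+o(1))w,\qquad W_j=(1+o(1))W_k,\qquad Y_j=(1+o(1))Y_k\qquad(k\le j\le k').$$

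Choose $i$ with $T_{i-1}<Y_k\le T_i$, and let $\alpha_*=r^i\asymp1/w$. Let $j\in K$ be regular. By (2.2) and (2.8), $a_j-h_j\ge\delta$ implies $\alpha_j\le\alpha_*$, and $a_j-h_j\le-\delta$ implies $\alpha_j\ge\alpha_*$. Hence Lemma 2.3 gives

$$\Delta W_j+(2-\alpha_*w)\Delta V_j=(\alpha_j-\alpha_*)E_j\gamma_j(a_j-h_j)+o(1)\le C\delta.$$

For exceptional $j$, the left side is $O(\gamma_j^2)$. We sum over $K$ and use $V_j=O(\sqrt w)$, $\sqrt w\le\delta\mu(K)$ and (2.16). This yields

$$W_{k'}-W_k\le C\delta(k'-k)+C\nu(K). \tag{2.17}$$

Thus there is an integer $M=M(\delta)$ such that, whenever $k\ge M$ and $E_k\ge M$, (2.17) holds and $W_j\le2W_k$ on $K$. If $k\ge M$ and $E_k<M$, we put $k'=k+1$ instead, and then $W_{k'}\le CM$ by (2.4). Iterating $k\mapsto k'$ from $k=M$, we find

$$W_k\le C_\delta+C\delta k+C\nu([0,k))\qquad\text{for all }k\ge M,$$

where only $C_\delta$ depends on $\delta$. By (2.4), Lemma 2.2(i) and Kronecker's lemma,

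$$\nu([0,k))\le C\sum_{j<k,\ j\in\mathcal E}(j+1)\kappa_j^2=o(k).$$

Since $\delta$ is arbitrary, $E_k=o(k)$.

Finally, $\|s_k\|^2\asymp\kappa_k^2f_k\ge cf_k/E_k$, so (1.6) gives

$$f_{k+1}\le\Big(1+\eta_k-\frac c{E_k}\Big)f_k. \tag{2.18}$$

For large $k$ we have $c/E_k\ge6/k$, and hence $f_k=O(k^{-6})$. □

We call $K=[k,k')$ a *$w$-interval* if $w/2\le E_j\le3w$ for $k\le j\le k'$. From now on $w$ is large, and $o(\cdot)$ refers to $w\to\infty$, uniformly over all $w$-intervals. By (2.4), the indices of a $w$-interval are at least $cw$. Lemmas 2.2 and 2.4 therefore give

$$\rho_j=O(w^{-3}),\qquad \gamma_j=o(\sqrt w)\quad(j\in K),\qquad \nu(K)=o(w). \tag{2.19}$$

Consequently, on a $w$-interval both remainders in (2.12) are $O(w^{-2})$, and the terms containing $\rho$ in (2.13)-(2.14) can be dropped.

The next lemma shows that the iteration must oscillate when $E_k$ is large. The differential equation in its proof is the classical geodesic flow on an ellipsoid, and $E_k$ corresponds to Joachimsthal's integral of that flow. See [8] for background.

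**Lemma 2.5.** *Let Assumption 2 hold. There is $c_0>0$ such that, for large $w$, every $w$-interval $K$ satisfies*

$$\min\Big\{\sum_{j\in K}\gamma_j\xi_j^2,\ \sum_{j\in K}\gamma_j|a_j-h_j|\Big\}\ge c_0\big(\mu(K)-\sqrt w\big).$$

*Proof.* Let $\Pi$ be the orthogonal projector onto an eigenspace of $H$, and put

$$\Gamma_j=\Pi(g_ju_j^T-u_jg_j^T)\Pi.$$

Since $\Delta u_j$ is parallel to $g_{j+1}$, we have $\Delta\Gamma_j=\Pi(y_ju_j^T-u_jy_j^T)\Pi$. The vector $\Pi Hs_j$ is a multiple of $\Pi u_j$. So (2.7) gives, for all large $j$,

$$\|\Delta\Gamma_j\|=O(\rho_j\|s_j\|\|u_j\|)=O(\rho_j\sqrt{E_j})=O(j^{-5/2}).$$

Hence the whole sequence $\{\Gamma_j\}$ is bounded.

By (2.19), $K$ can be cut into intervals with $\sqrt w\le\mu\le2\sqrt w$ and a remainder with $\mu<\sqrt w$. It suffices to show that both sums are at least $c\sqrt w$ on each interval of the first kind. Suppose this is false. Then, along a sequence of such intervals $K=[k,k')$ with $w\to\infty$, one of the two sums is $o(\sqrt w)$. Put

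$$p_j=\frac{g_j}{\|g_k\|},\qquad v_j=\frac{u_j}{\|u_k\|},\qquad \tau_j=\frac{\alpha_jG_j\|u_k\|}{\|g_k\|}.$$

Since $\sum_K\kappa_j=O(1)$ and $\max_K\kappa_j\to0$, we have $\|p_j\|\asymp\|v_j\|\asymp1$ and $\tau_j\asymp\gamma_j/\sqrt w$. Thus $\sum_K\tau_j\asymp1$ and $\max_K\tau_j\to0$. By (1.7) and (2.7),

$$\Delta p_j=\tau_jHv_j+o(\tau_j),\qquad \Delta v_j=-\tau_j\frac{v_j^THv_j}{\|p_j\|^2}p_j+o(\tau_j).$$

Interpolate linearly with time steps $\tau_j$. By the Arzelà-Ascoli theorem, a subsequence converges uniformly, on some interval $[0,t_0]$ with $t_0>0$, to a solution of

$$\dot p=Hv,\qquad \dot v=-\frac{v^THv}{\|p\|^2}\,p. \tag{2.20}$$

Here $\|p(0)\|=\|v(0)\|=1$. We have $\|g_k\|\|u_k\|\to\infty$, while $g_k^Tu_k=-1$ and $\Gamma_k$ is bounded. Hence $p(0)^Tv(0)=0$, and $\Pi p(0)$ and $\Pi v(0)$ are linearly dependent for every $\Pi$.

Differentiation shows successively that $p^Tv=0$ and that $\|v\|^2$, $p^TH^{-1}p$ and $\|p\|^2v^THv$ are constant. The solution therefore extends to a bounded real analytic solution on $\mathbb R$, with $p$ bounded away from zero. The limits of $a_j$, $h_j$ and $\xi_j$ are

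$$a=\frac{\|v\|^2}{v^THv},\qquad h=\frac{p^TH^{-1}p}{\|p\|^2},\qquad \xi=\frac{\|Hv\|^2}{v^THv}-\frac{p^THp}{\|p\|^2}.$$

Passing to the limit in the Riemann sums, we get $\xi\equiv0$ or $a\equiv h$ on $[0,t_0]$, and hence on $\mathbb R$.

In the first case, $\frac{d^2}{dt^2}\|p\|^2=2(v^THv)\xi=0$, so the bounded function $\|p\|^2$ is constant. In the second case it is also constant, because $a/\|p\|^2$ and $h\|p\|^2$ are constant. Thus $\|p\|\equiv1$, the number $\omega=v^THv>0$ is constant, and $\ddot p=-\omega Hp$.

Let $\lambda_i$ be the distinct eigenvalues of $H$, with projectors $\Pi_i$. By the linear dependence of the initial data, $\Pi_ip(t)=z_i\cos(\sqrt{\omega\lambda_i}\,t-\phi_i)$ for some vectors $z_i$ and numbers $\phi_i$. Therefore

$$1=\frac12\sum_i\|z_i\|^2\Big(1+\cos\big(2\sqrt{\omega\lambda_i}\,t-2\phi_i\big)\Big)\qquad(t\in\mathbb R).$$

The frequencies are positive and distinct, so every $z_i$ vanishes. This is a contradiction. □

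A *reference stepsize* for a $w$-interval $K=[k,k')$ is any number $\alpha_*$ with $rT_0/2\le\alpha_*Y_k\le2T_0$. Thus $\alpha_*\asymp1/w$. Given $\alpha_*$, we measure the departures from it by

$$N(K)=\mu\big(\{j\in K\mid\alpha_j\ne\alpha_*\}\big).$$

The next two lemmas bound the growth of $E_k$ and $W_k$ in terms of $N(K)$. Estimate (2.23) below is a discrete counterpart of Kato's inequality [3] for the second derivative of the positive part of a function.

**Lemma 2.6.** *Let Assumption 2 hold. There are $c,C>0$ such that, for every $\varepsilon>0$ and all sufficiently large $w$, every $w$-interval $K=[k,k')$ with any reference stepsize satisfies*

$$w\log\frac{E_{k'}}{E_k}\le\varepsilon N(K)-\frac{c\,\mu(K)}w+C\big(\sqrt w+\nu(K)\big). \tag{2.21}$$

*Proof.* We may assume $\varepsilon\le1/4$, and it suffices to prove (2.21) with $C\varepsilon$ in place of $\varepsilon$.

By (2.12), $E_{j+1}/E_j=1-\alpha_j\Delta B_j+O(w^{-3})$, where $\alpha_j\Delta B_j=O(\kappa_j^2)=o(1)$. We apply $\log(1-z)\le-z-z^2/4$, valid for small $|z|$, together with (2.13) and $\gamma_j\ge c$. This gives

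$$w\,\Delta\log E_j\le-w\alpha_j\Delta B_j-\frac{c\gamma_j}w\big(\xi_j^2-o(1)\big).$$

Summing, and using Lemma 2.5 and $B_j=O(\sqrt w)$, we obtain

$$w\log\frac{E_{k'}}{E_k}\le w\sum_{j\in K}(\alpha_*-\alpha_j)\Delta B_j-\frac{c\,\mu(K)}w+C\sqrt w. \tag{2.22}$$

To estimate the sum, we prove the following claim, with $\delta=c_2\varepsilon^5$ for a small constant $c_2$.

*Claim.* Let $T\asymp w$, fix a sign $\pm$, and put $X_j=\pm(Z_j/T-1)$. Suppose that

$$\{j\in K\mid X_j>\delta\}\subset\mathcal A\subset\{j\in K\mid X_j\ge-\delta\}.$$

Then, for large $w$,

$$\pm\sum_{j\in\mathcal A}\Delta B_j\le C\varepsilon\,\mu(\mathcal A)+C\big(\sqrt w+\nu(K)\big). \tag{2.23}$$

We treat the plus sign. For the minus sign, replace $B_j,\xi_j$ by $-B_j,-\xi_j$ throughout. Since $Z_j=E_j(1+2\sigma_1a_j)$, Lemma 2.3 gives

$$T\,\Delta X_j=4\sigma_1a_j\gamma_jB_j+O(\gamma_j^2),\qquad \Delta B_j=\gamma_j(\xi_j+o(1)),\qquad \Delta\xi_j=O(\gamma_j/\sqrt w). \tag{2.24}$$

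Let $\varphi$ equal $0$ on $(-\infty,\delta]$, equal $1$ on $[2\delta,\infty)$, and be linear in between. Put $\varphi_j=\varphi(X_j)$. Then

$$\sum_{j\in\mathcal A}\Delta B_j=\sum_{j\in K}\varphi_j\Delta B_j+\sum_{j\in\mathcal A}(1-\varphi_j)\Delta B_j. \tag{2.25}$$

By summation by parts, the first sum on the right is $O(\sqrt w)-\sum_KB_{j+1}\Delta\varphi_j$. Suppose that $B_{j+1}\Delta\varphi_j<0$. Then $B_{j+1}\Delta X_j<0$, so (2.24) forces $B_{j+1}=O(\gamma_j)$ and $\Delta X_j=O(\gamma_j^2/w)$. Such a term is $O(1/(\delta w))$ for regular $j$, and $O(\gamma_j)$ for exceptional $j$. At most $2|\mathcal A|+1$ indices have $\Delta\varphi_j\ne0$. Hence, for large $w$, the first sum is bounded by the right side of (2.23).

In the second sum, only indices with $|X_j|\le2\delta$ contribute. Those with $\xi_j<\varepsilon$ contribute at most $2\varepsilon\mu(\mathcal A)$. Call $j\in K$ *bad* if $|X_j|\le2\delta$ and $\xi_j\ge\varepsilon$. Since $\Delta B_j=O(\gamma_j)$, it remains to show that

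$$\mu(\{\text{bad indices}\})\le C\varepsilon\,\mu(\mathcal A)+C\sqrt w. \tag{2.26}$$

Let $\ell=c_1\varepsilon\sqrt w$. Cut $K$ into consecutive blocks with $\ell\le\mu\le2\ell$ and a remainder with $\mu<\ell$. The constant $c_1$ is chosen so small that $\xi_j$ varies by at most $\varepsilon/2$ on any three adjacent blocks. The first block, the last block and the remainder have total weight at most $5\ell\le C\sqrt w$.

Consider any other block that contains a bad index, and let $\mathcal U$ be its union with its two neighbors. On $\mathcal U$ we have $\Delta B_j\ge\varepsilon\gamma_j/3$, and $\sum_{\mathcal U}\gamma_j^2=o(w)$ by (2.19). Let $i<j$ lie in $\mathcal U$. If $B_i\ge0$, then $B_l\ge\varepsilon\mu([i,l))/3$ for $i\le l<j$. Summing (2.24) gives

$$X_j-X_i\ge c\varepsilon\,\mu([i,j))^2/w-o(1).$$

If instead $B_j\le0$, the same lower bound holds for $X_i-X_j$. When $\mu([i,j))\ge\varepsilon\ell$, this bound is at least $cc_1^2\varepsilon^5-o(1)$. It exceeds $4\delta$ if $c_2$ is small.

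We draw two conclusions. First, the bad indices of $\mathcal U$ with $B_j\ge0$ have total weight at most $\varepsilon\ell+o(\sqrt w)$, by comparison with the first of them. The same holds for those with $B_j\le0$, by comparison with the last of them. So the bad indices of $\mathcal U$ have total weight at most $3\varepsilon\ell$.

Second, start at a bad index $i$ in the middle block, and move forward if $B_i\ge0$ and backward otherwise. After weight $\varepsilon\ell$, all further indices of $\mathcal U$ have $X_j>2\delta$ and so lie in $\mathcal A$. Hence

$$\mu(\mathcal A\cap\mathcal U)\ge\ell-\varepsilon\ell-o(\sqrt w)\ge\ell/2.$$

The bad indices of the middle block therefore have weight at most $6\varepsilon\mu(\mathcal A\cap\mathcal U)$. Each index belongs to at most three sets $\mathcal U$. This proves (2.26) and the claim.

We return to (2.22). The exceptional indices contribute $O(\nu(K))$ to its first term on the right. The number $\alpha_*$ and all regular $\alpha_j$ lie in an interval $[c/w,C/w]$, and for regular $j$,

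$$\alpha_*-\alpha_j=\int_{c/w}^{\alpha_*}\mathbf 1[\alpha_j<t]\,dt-\int_{\alpha_*}^{C/w}\mathbf 1[\alpha_j\ge t]\,dt. \tag{2.27}$$

Fix $t\ne\alpha_*$ in this range, and choose $i$ with $r^{i+1}<t\le r^i$. Then $\alpha_j<t$ if and only if $\alpha_j<r^i$. We apply the claim with $T=T_i$, taking the plus sign if $t<\alpha_*$ and the minus sign if $t>\alpha_*$.

Let $\mathcal A$ consist of the regular $j\in K$ for which the corresponding indicator in (2.27) equals $1$, together with the exceptional $j\in K$ for which $X_j>\delta$. By (2.8), $\mathcal A$ satisfies the hypothesis of the claim. Moreover $\mu(\mathcal A)\le N(K)+C\nu(K)$, and the exceptional members of $\mathcal A$ change the sum in (2.23) by $O(\nu(K))$. Integrating in $t$, we get

$$w\sum_{j\in K}(\alpha_*-\alpha_j)\Delta B_j\le C\varepsilon N(K)+C\big(\sqrt w+\nu(K)\big).$$

With (2.22), this proves the lemma. □

Let $\delta_0\in(0,1/6)$. We distinguish two kinds of $w$-intervals $K$, and fix a reference stepsize for each.

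- *Type I:* for some $i$, $|Y_j/T_i-1|\le3\delta_0$ for all $j\in K$. We take $\alpha_*=r^{i+1/2}$. Then $N(K)=\mu(K)$.
- *Type II:* for some $i$, $(1+\delta_0)T_{i-1}\le Y_j\le(1-\delta_0)T_i$ for all $j\in K$. We take $\alpha_*=r^i$.

**Lemma 2.7.** *Let Assumption 2 hold. There are $\delta_0,c,C>0$ such that, for large $w$, every $w$-interval $K=[k,k')$ of type I or II satisfies*

$$W_{k'}-W_k\le-cN(K)+\frac{C\mu(K)}w+C\big(\sqrt w+\nu(K)\big). \tag{2.28}$$

*Proof.* Define

$$M_j=V_jB_j-\tfrac12E_j(a_j+h_j),\qquad Q_j=W_j+(2-\alpha_*E_j)V_j-\alpha_*^2E_jM_j.$$

Then $M_j=O(w)$, $\alpha_*^2E_jM_j=O(1)$ and $Q_j=W_j+O(\sqrt w)$. For exceptional $j$, Lemma 2.3 gives $\Delta Q_j=O(\gamma_j^2)$.

Let $j$ be regular. By Lemma 2.3, $\Delta E_j=O(1)$, and both $B_j\Delta V_j$ and $\frac12\Delta\big(E_j(a_j+h_j)\big)$ equal $\gamma_jB_j(a_j-h_j)+O(1)$. Hence $\Delta M_j=V_{j+1}\Delta B_j+O(1)$, and

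$$\alpha_*^2\,\Delta(E_jM_j)=\alpha_*^2E_jV_{j+1}\Delta B_j+O(1/w).$$

On the other hand, (2.12) gives

$$\Delta\big(W_j+(2-\alpha_*E_j)V_j\big)=(\alpha_j-\alpha_*)E_j\Delta V_j+\alpha_*\alpha_jE_jV_{j+1}\Delta B_j+O(w^{-2}).$$

We subtract, and use (2.13) and $\alpha_*V_{j+1}\Delta B_j=O(w^{-1/2})$. The result is

$$\Delta Q_j=(\alpha_j-\alpha_*)E_j\gamma_j\big(a_j-h_j+O(w^{-1/2})\big)+O(1/w). \tag{2.29}$$

Case (i): $K$ is of type I. For regular $j$ we have $|\alpha_j-\alpha_*|E_j\asymp1$. By (2.2) and (2.8), there is $C_1$, independent of $\delta_0$, such that $|a_j-h_j|\ge C_1\delta_0$ implies $(\alpha_j-\alpha_*)(a_j-h_j)<0$ for large $w$. Hence

$$\Delta Q_j\le-c\gamma_j|a_j-h_j|+\big(C\delta_0+o(1)\big)\gamma_j,$$

with $c,C$ independent of $\delta_0$. By Lemma 2.5 and (2.16),

$$Q_{k'}-Q_k\le-\big(cc_0-C\delta_0-o(1)\big)\mu(K)+C\big(\sqrt w+\nu(K)\big).$$

We now fix $\delta_0$ with $C\delta_0\le cc_0/2$, and (2.28) follows. From here on, constants may depend on $\delta_0$.

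Case (ii): $K$ is of type II. Let $j$ be regular. If $\alpha_j<\alpha_*$, then (2.8) gives $Z_j\ge(1-\delta_0/2)T_i$, so $a_j-h_j\ge c$ by (2.2). If $\alpha_j>\alpha_*$, then $Z_j\le(1+\delta_0/2)T_{i-1}$, so $a_j-h_j\le-c$. In both situations $|\alpha_j-\alpha_*|E_j\ge c$, and (2.29) gives $\Delta Q_j\le-c\gamma_j$. If $\alpha_j=\alpha_*$, it gives $\Delta Q_j\le C\gamma_j/w$. Summation proves (2.28). □

We can now prove the main result.

**Theorem 2.1.** *Let $\{x_k\}$ be generated by Algorithm 1 with any admissible parameters, and let Assumption 2 hold. Then*

$$\sup_k\frac{\|d_k\|}{\|g_k\|}<\infty,\qquad \inf_k\alpha_k>0. \tag{2.30}$$

*Moreover, there is $q\in(0,1)$ such that*

$$\|F_{k+1}\|\le q\|F_k\|\quad\text{for all large }k,\qquad \|x_k-x^*\|+\|\nabla f(x_k)\|=O(q^k). \tag{2.31}$$

*Proof.* We first show that $\{E_k\}$ is bounded. Suppose not, and let $w$ be large. Let $k_2$ be the first index with $E_{k_2}\ge2w$, and let $k_1$ be the last earlier index with $E_{k_1}\le w$. By (2.4), $k_1\ge cw$ and $E_{k_1}\ge cw$. Lemma 2.3 then gives $E_{j+1}/E_j=1+o(1)$ for $k_1\le j<k_2$. Thus $I=[k_1,k_2)$ is a $w$-interval, and $E_{k_2}/E_{k_1}\ge2$.

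We divide $I$ into consecutive pieces. Let $j$ be the first index not yet used. If $|Y_j/T_i-1|<2\delta_0$ for some $i$, the next piece is the longest subinterval of $I$ that starts at $j$ and is of type I with this $i$. Otherwise it is the longest subinterval of $I$ that starts at $j$ and is of type II. Let $N$ be the sum of $N(K)$ over all pieces $K$.

By Lemma 2.3, $\Delta Y_j=O(\gamma_j^2)=o(w)$. So a piece that follows a piece of type II is of type I. Across any piece of type I other than the last piece, $Y_j$ changes by at least $\delta_0T_i\ge cw$. By (2.16), such a piece has $N(K)+\nu(K)\ge cw$. Since $\nu(I)=o(w)$, the number of pieces is at most $C(1+N/w)$.

Summing (2.28) over the pieces gives

$$-Cw\le W_{k_2}-W_{k_1}\le-cN+\frac{C\mu(I)}w+C\sqrt w\Big(1+\frac Nw\Big)+o(w).$$

Hence, for large $w$,

$$N\le C_2\Big(w+\frac{\mu(I)}w\Big) \tag{2.32}$$

with a constant $C_2$. Summing (2.21) over the pieces and using (2.32), we get, for each fixed $\varepsilon>0$ and large $w$,

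$$\begin{aligned}
w\log2&\le\Big(\varepsilon+\frac C{\sqrt w}\Big)N-\frac{c\,\mu(I)}w+o(w)\\
&\le2\varepsilon C_2w+(2\varepsilon C_2-c)\frac{\mu(I)}w+o(w).
\end{aligned}$$

The constants $c$ and $C_2$ do not depend on $\varepsilon$. Choosing $2\varepsilon C_2<\min\{c,\log2\}$ and letting $w\to\infty$, we reach a contradiction.

Thus $\{E_k\}$ and $\{D_k\}$ are bounded. Since $\alpha_k=\gamma_k/E_k$ and $\gamma_k\ge c$, (2.30) follows. By (2.18) and $\eta_k\to0$, there is $q\in(0,1)$ with $f_{k+1}\le q^2f_k$ for large $k$. With (2.3) and (2.5), this gives (2.31). □

Combining this result with (2.1), we obtain the following strengthening of Theorem 2.1 of [11].

**Theorem 2.2.** *Let Assumption 1 hold, and let $\{x_k\}$ be generated by Algorithm 1. Then $\{x_k\}$ has an accumulation point that is stationary for $f$, and exactly one of the following holds.*

*(i) $J$ is singular at every stationary accumulation point.*

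*(ii) The whole sequence converges to a solution $x^*$ of (1.1) with $J(x^*)$ nonsingular, and (2.30)-(2.31) hold.*

*In particular, (ii) holds if $J$ is nonsingular at the stationary points of $f$ in $\Omega$. In case (ii), the run reaches $\|F_k\|\le\epsilon$ after $O(\log(1/\epsilon))$ evaluations of $F$, as $\epsilon\to0$.*

*Proof.* The set $\Omega$ is compact, so (2.1) gives a stationary accumulation point. If (i) fails, there is such a point $x^*$ with $J(x^*)$ nonsingular. Then $J(x^*)F(x^*)=0$ gives $F(x^*)=0$. So Assumption 2 holds and Theorem 2.1 applies. By (2.30), the number of backtracking steps per iteration is bounded, which gives the last statement. □

The argument also covers the original MFR method of [9] for minimization.

**Theorem 2.3.** *Let $f:\mathbb R^n\to\mathbb R$ be any $C^1$ function, and let $\sigma_0,r\in(0,1)$ and $\sigma_1>0$. Let $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is given by (1.4)-(1.5) with $g_k=\nabla f(x_k)\ne0$, and $\alpha_k$ is the largest $\alpha\in\{1,r,r^2,\dots\}$ with*

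$$f(x_k+\alpha d_k)\le f(x_k)+\sigma_0\alpha g_k^Td_k-\sigma_1\|\alpha d_k\|^2.$$

*Suppose that $\{x_k\}$ has a stationary accumulation point $x^*$, near which $\nabla^2f$ exists and is Lipschitz continuous, and that $\nabla^2f(x^*)$ is positive definite. Then $x_k\to x^*$ R-linearly and $f(x_k)\to f(x^*)$ Q-linearly.*

*Proof.* We may assume $f(x^*)=0$. Then $f_k$ decreases strictly to $0$. Put $H=\nabla^2f(x^*)$, $\rho_k=\sqrt{2f_k}$ and $\eta_k=0$. The inequality $f_{k+1}+\sigma_1\|s_k\|^2\le f_k$ and the estimates (2.5)-(2.6) hold. So Lemma 2.1 and (2.9) remain valid.

The test (2.10) becomes

$$\alpha Z_k\big(1+O(\rho_k)\big)\le2(1-\sigma_0)+O(\rho_k).$$

Hence Lemma 2.2 holds with $\mathcal E=\emptyset$ and $T_i=2(1-\sigma_0)r^{-i}$, and (2.18) holds as well. Lemmas 2.3-2.7 and Theorem 2.1 use the objective function and the line search only through these facts. Their proofs apply without change. □

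## 3 Examples

We close with three examples that can be verified by hand.

**Problem 1.** Consider the discretized boundary value problem used in the experiments of [11],

$$F(x)=Ax+\frac1{(n+1)^2}(\sin x_1-1,\dots,\sin x_n-1)^T,\qquad A=\operatorname{tridiag}(-1,2,-1).$$

The least eigenvalue of $A$ is $4\sin^2\frac{\pi}{2(n+1)}\ge\frac4{(n+1)^2}$. So all eigenvalues of $J(x)$ are at least $3/(n+1)^2$, and $F$ is strongly monotone. The level sets of $f$ are therefore bounded, and $J$ is Lipschitz continuous. By Theorem 2.2, Algorithm 1 converges R-linearly to the unique solution for every $n$, every initial point and all admissible parameters.

**Problem 2.** Let $n=1$, $F(x)=x/2$ and $x_0\ne0$. Then $d_k=-g_k=-x_k/4$. If $8\sigma_1+32\sigma_2\le7$, the unit step passes (1.6), and $x_{k+1}=\frac34x_k$. Thus linear convergence in Theorem 2.1 cannot be replaced by superlinear convergence.

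**Problem 3.** Let $n=1$, $F(x)=x^2$, $0<x_0\le1/2$ and $\alpha_{-1}\le1$. Assumption 1 holds, and $d_k=-(2x_k^3+\alpha_{k-1}x_k^4)$. Hence

$$0<x_k-3x_k^3\le x_{k+1}<x_k.$$

By (2.1), $x_k\to0$, and therefore $x_{k+1}/x_k\to1$. Thus case (i) of Theorem 2.2 occurs, and linear convergence can fail in that case.

The factor $q$ in (2.31) may depend on the run. Our proof gives no explicit value for it, because Lemma 2.5 rests on a compactness argument.
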